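\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\tilde\pi}

\title{From Wisdom to Dictatorship:\\ Repeated Opinion Manipulation in Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeGroot averaging pools information accurately in a large society when no agent is central, and a single round of costly misreporting only tilts its weights. We ask what happens when forward-looking agents can misreport in each of $T$ rounds. We study the repeated version of the multiplex game of Ebrahimi and Franceschetti, with quadratic losses, commonly known opinions, and a stake in the final consensus only. For every transitive pattern of who observes whom, the game has a unique pure equilibrium with passive beliefs, which we compute. Our main finding is that repetition produces a \emph{dictator}. If reports are public and one agent has a strictly larger manipulability index than the others, by however little, the consensus converges to that agent's opinion as $T\to\infty$, and that agent's total cost of lying vanishes. The same holds under delayed or local observation when the delay is below an explicit bound. For large societies with vanishing centralities, small delays, and no isolated near-tie at the top, we give an explicit horizon $T^*$ such that the crowd is wise exactly when $T/T^*\to0$ and has a dictator exactly when $T/T^*\to\infty$. If reports are instead disclosed at only $M$ polls, each poll squares the worst-case influence weights, which yields a necessary and sufficient condition for wisdom at all horizons and poll dates. Finally, with public reports, primitive layers, and generic costs, no fixed attention weights on $L$ layers leave more than $L$ agents with influence in the long run.
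\end{abstract}

\section{Introduction}\label{sec:intro}

A central result on social learning is that naive averaging can be accurate. When agents repeatedly average their neighbors' opinions~\cite{degroot}, they reach a consensus that weights each initial opinion by its holder's centrality. Golub and Jackson~\cite{gj} showed that this consensus approaches the truth in a large society precisely when the largest centrality vanishes. Such a society is called \emph{wise}.

This conclusion presumes that agents pass on their opinions honestly. Ebrahimi and Franceschetti~\cite{ef} removed that presumption for a platform that merges several network layers. In their game, each agent can misreport once, on every layer, at a quadratic cost. The effect is to add to the centrality $\pi_i$ of agent $i$ a \emph{manipulability index} $K_i$, which is at most $\pi_i^2$ divided by the agent's lowest cost. Their formula is reassuring: with costs bounded away from zero, a wise society stays wise. They also show that spreading attention over layers can reduce the indices further.

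Averaging, however, takes many rounds, and an agent who can lie in the first round can lie in the later ones, after seeing what the others have done. Consider a consultation that stays open until a fixed date, with its current state on display. Participants will react to movements they dislike, and will anticipate the reactions to their own posts. This repeated game is left open in \cite{ef}. We solve it, and find that the reassuring conclusion is reversed at long horizons.

\subsubsection*{Paper overview and contributions}
We keep the quadratic losses, unrestricted reports, and complete information of \cite{ef}, and allow $T$ rounds of misreporting. For any transitive observation structure, we show that there is exactly one pure equilibrium with passive beliefs, and we give its influence weights by a recursion (Theorem~\ref{thm:eq}). With public reports, this is the unique pure subgame perfect equilibrium. We then prove four results, with agents ordered so that $K_1\ge K_2\ge\cdots$.

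\begin{enumerate}
\item \emph{Dictatorship} (Theorem~\ref{thm:dict}). Suppose that $K_1>K_2$, and that reports are public or are seen by everyone within a fixed delay $d<1/K_2-1/K_1$. Then all agents other than agent $1$ together have influence of order $(\log T)/T$.
\item \emph{The threshold} (Theorem~\ref{thm:threshold}). In large societies with vanishing centralities, small delays, and no isolated near-tie at the top, wisdom ends and dictatorship begins at the same scale,
\[
T^*=\frac1{K_1}\Big(1+\sum_{j\ge2}\frac{K_j}{K_1-K_j}\Big)\prod_{j\ge2}\Big(1-\frac{K_j}{K_1}\Big)^{-2}.
\]
For power-law centralities, this scale can be sublinear in the population or larger than any polynomial, depending on the exponent (Corollary~\ref{cor:zipf}).
\item \emph{Limited disclosure} (Theorems~\ref{thm:square} and~\ref{thm:scales}). With $M$ polls, a society with vanishing centralities is wise for all horizons and poll dates if and only if $K_1^{2^M}/\sum_jK_j^{2^M}\to0$. For a fixed society with $K_1>K_2$, we also determine exactly which sequences of poll schedules produce a dictator.
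\item \emph{The value of layers} (Theorem~\ref{thm:layers}). With public reports, primitive layers, and almost any costs, at most $L$ agents retain influence as $T\to\infty$, uniformly over the attention weights on the $L$ layers. The number $L$ can be attained.
\end{enumerate}

\subsubsection*{A key takeaway}
An agent who is expected to correct every movement of the consensus makes it pointless for the others to move it. As the others give up, less of this agent's own manipulation gets undone, so the agent becomes still more willing to act. This feedback turns a small initial advantage into control of the outcome. It works only through observation, so a platform's decision about what to display can matter more than its decision about how to weight its layers.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the game. Sections~\ref{sec:eq}--\ref{sec:layers} state and interpret the results, Section~\ref{sec:num} gives examples, and Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains the proofs.

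\section{Related Work}\label{sec:related}

We draw on three literatures: (i) strategic opinion dynamics, (ii) linear-quadratic dynamic games, and (iii) games played before a deadline.

\emph{Strategic opinion dynamics.} The merged dynamics come from \cite{shiu}. The leverages, the manipulability index, and the solution for $T=1$ are due to \cite{ef}, and the notion of wisdom is that of \cite{gj}. Misrepresentation in every round has been studied under conformity motives~\cite{buechel}, and with myopic senders who reuse an equilibrium of a one-round communication game~\cite{munif}. Our agents instead plan for the final consensus. Differential games in which agents control their opinions to reduce disagreement appear in \cite{niazi}. Stubborn agents are known to determine long-run opinions~\cite{acfo}, but there stubbornness is assumed. Here all agents have the same form of objective, and the dominant one emerges in equilibrium. Our cost of lying follows \cite{ef} and the communication literature~\cite{kos}.

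\emph{Linear-quadratic games.} With public reports, our recursion is a change of variables in the standard coupled Riccati equations~\cite{bo}. Their long-horizon behavior is studied in \cite{weeren,salizzoni}, and stationary equilibria of scalar games with many players in \cite{nortmann,cavalagli}. In our game there is no running cost on the state and the feedback gains tend to zero, so the limit of the gains does not determine the outcome. What matters is the relative rate at which they vanish. Our transitive observation structures are of the partially nested kind introduced for teams in \cite{hochu}, and passive beliefs are as in \cite{ms}. See \cite{interleaved} for a recent treatment of structures between open loop and feedback.

\emph{Games before a deadline.} The idea that anticipated reactions discourage effort goes back at least to dynamic public good provision~\cite{fn}. Caruana and Einav~\cite{ce} study costly adjustment of production targets before a deadline, and Hinnosaar~\cite{hinnosaar} studies disclosure in sequential contests. Closest in spirit to our first result is \cite{ckls}, where a long phase of random revision opportunities selects the stronger player's preferred equilibrium in a $2\times2$ game of opposing interests. We are not aware of an earlier dictatorship theorem for strategic averaging, or of earlier versions of the threshold, the squaring law, or the bound by the number of layers.

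\section{Model}\label{sec:model}

\subsection{Multiplex averaging with repeated reports}

There are $N\ge2$ agents and $L$ layers, with row-stochastic matrices $W^{(1)},\dots,W^{(L)}$. The platform fixes attention weights $\alpha$ in the simplex $\Delta$, and we assume that $C=\sum_l\alpha_lW^{(l)}$ is primitive. Let $\pi$ be its stationary distribution. As in \cite{ef}, the leverage of agent $i$ on layer $l$ is $\omega_{i,l}=\alpha_l(\pi^\top W^{(l)})_i$, so that $\sum_l\omega_{i,l}=\pi_i>0$.

Averaging starts from the opinions, $z(0)=\theta\in\R^N$. In each round $t=0,\dots,T-1$, agent $i$ chooses a \emph{lie} $u_{i,t}\in\R^L$, and their report on layer $l$ is $z_i(t)+u_{i,t}^{(l)}$. Thus
\[
z(t+1)=\sum_l\alpha_lW^{(l)}\big(z(t)+u_{\cdot,t}^{(l)}\big).
\]
From round $T$ on, averaging proceeds without lies and converges to $\pi^\top z(T)$. Multiplying the update by $\pi^\top$ shows that this final consensus is
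\begin{equation}\label{eq:y}
y=\bar\theta+\sum_{i}\sum_{t<T}\omega_i\cdot u_{i,t},\qquad \bar\theta=\pi^\top\theta,\quad \omega_i=(\omega_{i,l})_l .
\end{equation}

\begin{assumption}[Losses]
The opinions, the network, the horizon, and the costs $c_{i,l}>0$ are common knowledge among the agents. Agent $i$ minimizes
\[
U_i=\frac12(y-\theta_i)^2+\sum_{t<T}\sum_l\frac{c_{i,l}}2\big(u_{i,t}^{(l)}\big)^2 .
\]
\end{assumption}

For $T=1$ this is the game of \cite{ef}. We use their indices
\[
K_i=\sum_l\frac{\omega_{i,l}^2}{c_{i,l}}>0,\qquad K=\sum_iK_i,
\]
and label the agents so that $K_1\ge\dots\ge K_N$. We also write $b_i=(\omega_{i,l}/c_{i,l})_l$, so that $\omega_i\cdot b_i=K_i$. A \emph{society} consists of the layers, the attention weights, and the costs.

\subsection{Monitoring and equilibrium}

A \emph{move} is a pair $v=(i,t)$, and we put $K_v=K_i$. We write $w\prec v$ if the lie $u_w$ is known to the agent who makes move $v$.

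\begin{assumption}[Monitoring]
The relation $\prec$ is commonly known and transitive. Only moves of earlier rounds can be observed, and agents remember their own moves.
\end{assumption}

Monitoring has \emph{delay at most $d$}, for an integer $d\ge1$, if $(i,s)\prec(j,t)$ whenever $t-s\ge d$. Three cases are of particular interest.
\begin{itemize}
\item \emph{Public monitoring.} All earlier moves are observed, so $d=1$.
\item \emph{Word of mouth.} News of each lie travels one edge of the merged network per round. For $i\ne j$, $(i,s)\prec(j,t)$ if and only if $t-s\ge\min\{k:(C^k)_{ji}>0\}$. The delay is at most the diameter.
\item \emph{Polls.} At $M$ of the breaks between the $T$ rounds, the platform publishes all lies so far. Otherwise agents see only their own lies, which the platform adds to their running values.
\end{itemize}

A pure strategy profile $\sigma$ specifies each $u_v$ as a function of $(u_w)_{w\prec v}$. It is an \emph{equilibrium} if, at every move and after every observed history, it is optimal for the mover to follow $\sigma$ from then on, given the belief that all unobserved moves of the others follow $\sigma$. These beliefs are called \emph{passive}. Under public monitoring the definition is subgame perfection. Strategies need not be linear or Markov.

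\section{Equilibrium and dictatorship}\label{sec:eq}

For each move $v=(i,t)$, starting from the last round, define
\begin{equation}\label{eq:rec}
A_v=1+K_i\sum_{s>t}r_{(i,s)}^2,\qquad B_v=1+\sum_{w\succ v}K_wr_w,\qquad r_v=\frac{A_v}{B_v}.
\end{equation}

\begin{theorem}[Equilibrium]\label{thm:eq}
The game has exactly one equilibrium. Its consensus is $y^*=\sum_i\tp_i\theta_i$, where
\begin{equation}\label{eq:weights}
\tp_i=\frac{\pi_i+K_i\sum_tr_{(i,t)}}{1+\sum_vK_vr_v}.
\end{equation}
On the equilibrium path, $u_{i,t}=r_{(i,t)}(\theta_i-y^*)\,b_i$.
\end{theorem}

\emph{Intuitive interpretation.} We call $\tp_i$ the \emph{influence} of agent $i$. It does not depend on the opinions. An unexpected push at move $v$ is damped by the factor $B_v$, because everyone who learns of it pushes back. The factor $A_v$ reflects that a better outcome also spares the agent future lies. Their ratio $r_v\in(0,1]$ is the agent's willingness to push. If no agent ever observes another, then $r_v=1$ throughout, and \eqref{eq:weights} is the formula of \cite{ef} with $TK_i$ in place of $K_i$. Influence then tends to $K_i/K$, and everyone keeps a share. Observation changes this limit.

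\begin{theorem}[Dictatorship]\label{thm:dict}
Fix a society and let $T\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $K_1>K_2$. Suppose also that monitoring is public, or that it has delay at most $d$ for a fixed $d<1/K_2-1/K_1$ and is otherwise arbitrary. Then
\[
1-\tp_1=\Theta\Big(\frac{\log T}{T}\Big),
\]
with constants depending only on the society and $d$. Hence $y^*\to\theta_1$ for every $\theta$. The total loss of agent $1$, including the cost of lying, is $O((\log T)^2/T)$.
\item[(b)] Let the indices be arbitrary. Under public monitoring, $\tp$ converges to the uniform distribution on $\{i:K_i=K_1\}$. Under word of mouth on a network of diameter $d$, it converges to the uniform distribution on a nonempty subset of $\{i:1/K_i\le1/K_1+d\}$.
\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} Agent $1$ needs only to be ahead of each rival separately, and their share $K_1/K$ of total manipulability can be arbitrarily small. The proof views the game as a race, run backward from the deadline. The quantity $1/(K_iA_v)$ starts at $1/K_i$ and decreases at almost the same speed for all agents. It can approach zero only for those who start lowest, and only they remain willing to push far from the deadline. A delay shifts the race by at most $d$. Since $1/K_i\ge\min_lc_{i,l}/\pi_i^2$, very long delays are allowed in a large society. Note also that the winner pays almost nothing, so a platform that looked for the agents who spend most on lying would miss the one who determines the outcome.

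\section{How long does wisdom last?}\label{sec:threshold}

Suppose that opinions are drawn independently with mean $\mu$ and variance one, and that the platform uses $y^*$ to estimate $\mu$. Its mean squared error is $\sum_i\tp_i^2$. Following \cite{gj}, we therefore call a sequence of games \emph{wise} if $\max_i\tp_i\to0$. Along such a sequence, the society, the horizon, and the monitoring may all vary. When $K_1>K_2$, define
\begin{equation}\label{eq:Tstar}
\gamma_j=\frac{K_j}{K_1-K_j}\quad(j\ge2),\qquad \Gamma=1+\sum_{j\ge2}\gamma_j,\qquad P=\prod_{j\ge2}(1+\gamma_j),\qquad T^*=\frac{\Gamma P^2}{K_1}.
\end{equation}

\begin{theorem}[Threshold]\label{thm:threshold}
Consider a sequence of games with $K_1>K_2$ and delay at most $d$, such that $\max_i\pi_i\to0$ and $dK_1\Gamma\to0$.
\begin{enumerate}
\item[(a)] $\tp_1\to1$ if and only if $T/T^*\to\infty$. If $T/T^*$ is bounded, then $\limsup\max_i\tp_i<1$.
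\item[(b)] Suppose in addition that $\gamma_2$ is bounded or that $\gamma_2/\Gamma\to0$. Then the sequence is wise if and only if $T/T^*\to0$.
\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} Apart from a window of constant factors around $T^*$, either every agent is negligible or one agent decides. The threshold does not depend on the details of who observes whom. Each rival multiplies it by at least $(1-K_j/K_1)^{-2}$, so a society resists capture for a long time when many agents are comparable to the leader.

The extra condition in (b) rules out an isolated near-tie, in which a few leaders could share control. If $K_2/K_1$ is bounded away from one, then $\gamma_2$ is bounded and $K_1\Gamma=O(K)$. Also, $K\le\max_i\pi_i/\min_{i,l}c_{i,l}$. So with such a leader, bounded delay, and costs bounded below, every hypothesis follows from the Golub--Jackson condition $\max_i\pi_i\to0$.

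\begin{corollary}[Power laws]\label{cor:zipf}
Fix $0<s<1$ and $k>0$, and let $N\to\infty$. Suppose $\pi_i\propto i^{-s}$, $K_i=k\pi_i^2$, and the delay is $N^{o(1)}$. Then both parts of Theorem~\ref{thm:threshold} apply, and
\[
T^*=\begin{cases}
\Theta(N^{2-2s}), & s>1/2,\\
\Theta(N^3\log N), & s=1/2,\\
\exp\big(\tfrac{2+o(1)}{1-2s}N^{1-2s}\big), & s<1/2.
\end{cases}
\]
\end{corollary}

The form $K_i=k\pi_i^2$ arises when the layers share a stationary distribution and costs depend only on the layer. All these societies are wise under truthful reporting and under one round of lying. On an undirected network, $s>1/2$ corresponds to a degree distribution with exponent between two and three. Such a network is captured in fewer rounds than it has members.

\section{What the platform should disclose}\label{sec:polls}

We now let monitoring be by polls. For $M\ge0$, put
\[
m_M=\frac{K_1^{2^M}}{\sum_jK_j^{2^M}} .
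\]

\begin{theorem}[Squaring law]\label{thm:square}
For every horizon and every schedule of at most $M$ polls,
\[
\max_i\tp_i\le\max\{\max_i\pi_i,\;m_M\}.
\]
For each society, there is a sequence of horizons and schedules of $M$ polls along which $\tp_i\to K_i^{2^M}/\sum_jK_j^{2^M}$ for all $i$. Consequently, a sequence of societies with $\max_i\pi_i\to0$ is wise for every choice of horizons and of schedules with at most $M$ polls if and only if $m_M\to0$.
\end{theorem}

\emph{Intuitive interpretation.} This is a strategic counterpart of the Golub--Jackson criterion. If $K_i\propto\pi_i^2$, the weights that must be spread out are $\pi_i$ for truthful agents, $\pi_i^2$ for unobserved liars, $\pi_i^4$ with one poll, and $\pi_i^8$ with two. The societies of Corollary~\ref{cor:zipf} withstand every schedule of $M$ polls exactly when $s\le2^{-(M+1)}$.

The dates of the polls matter as well. Say that a poll followed by $S$ of the $T$ rounds has \emph{scale} $\lfloor\log_2(1+S)\rfloor$, and let $J$ be the number of distinct scales in a schedule.

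\begin{theorem}[Timing]\label{thm:scales}
Fix a society with $K_1>K_2$. Along any sequence of horizons and poll schedules, $\tp_1\to1$ if and only if $J\to\infty$.
\end{theorem}

\emph{Intuitive interpretation.} Polls held $1,2,4,8,\dots$ rounds before the deadline suffice to create a dictator. Polling after every round in the first half of the process, and never in the second half, does not. A blackout over a fixed final fraction of the rounds therefore prevents dictatorship in a given society, however long the process runs.

\section{Does merging layers still help?}\label{sec:layers}

Suppose the layers share a stationary distribution and each agent has the same cost on all of them. The dilution theorem of \cite{ef} then says that merging multiplies every $K_i$ by $\sum_l\alpha_l^2\ge1/L$. This leaves $\Gamma$ and $P$ unchanged, so it postpones $T^*$ by a factor of at most $L$. In general the platform can do more, because it can use $\alpha$ to create ties at the top. The next result determines how much this can achieve.

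\begin{theorem}[At most $L$ voices]\label{thm:layers}
Let monitoring be public, let every layer be primitive, and let $N>L$.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every cost matrix, the combined influence of the $L$ most influential agents tends to one as $T\to\infty$, uniformly in $\alpha\in\Delta$. In particular,
\[
\liminf_{T\to\infty}\ \min_{\alpha\in\Delta}\ \sum_i\tp_i^2\ \ge\ \frac1L .
\]
\item[(b)] If the layers share a stationary distribution, there is a nonempty open set of cost matrices, for each of which some $\alpha$ gives exactly $L$ agents limiting influence $1/L$ each.
\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} The platform has $L-1$ free parameters, so generically it can balance at most $L$ agents against one another. In the long run its estimate is no more accurate than the mean of $L$ opinions, whatever the population. Because the convergence is uniform, tuning $\alpha$ to the horizon does not help. Extra layers can still be valuable, since each can keep one more agent in the average.

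\section{Numerical illustration}\label{sec:num}

\begin{example}[Two agents]
Let $\pi=(1/2,1/2)$ and $(K_1,K_2)=(1,1/2)$. Under public monitoring, the two agents' values of $r$, counted back from the last round, are $(1,1)$, $(0.8,0.6)$, $(0.733,0.467)$, and $(0.696,0.392)$. The influence of agent $1$ is as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$T$ & 1 & 2 & 3 & 4 & $\infty$\\
\midrule
No polls & 0.600 & 0.625 & 0.636 & 0.643 & $2/3$\\
Public monitoring & 0.600 & 0.639 & 0.664 & 0.683 & 1\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}[A million agents]
Let $N=10^6$, $\pi_i\propto i^{-1/2}$, and $K_i=\pi_i^2$. Under truthful reporting, or one round of lying, the leader has influence about $0.0005$. By Theorem~\ref{thm:square}, the supremum of the leader's influence over horizons and schedules is about $0.069$ with no poll, $0.61$ with one, $0.92$ with two, and $0.996$ with three.
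\end{example}

\section{Conclusion}\label{sec:conc}

In the one-round game, the manipulability index measures how much extra weight an agent receives. In the repeated game with public reports, it selects a winner. We have found how long this selection takes, shown that it survives delayed and local observation, and determined how far a platform can resist it by limiting disclosure or by merging layers.

The results depend on the assumptions of the model. Losses are quadratic and reports are unrestricted, so running values may leave the range of the initial opinions. Agents know one another's opinions and care only about the outcome at a known deadline. Under imperfect monitoring we have used passive beliefs. Whether dictatorship persists with privately known opinions, with bounded reports, or with an uncertain deadline remains open.

\begin{thebibliography}{99}
\bibitem{acfo} D.~Acemoglu, G.~Como, F.~Fagnani, and A.~Ozdaglar. Opinion fluctuations and disagreement in social networks. \emph{Mathematics of Operations Research}, 38(1), 2013.
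\bibitem{bo} T.~Ba\c{s}ar and G.~J.~Olsder. \emph{Dynamic Noncooperative Game Theory}. SIAM, 2nd edition, 1998.
\bibitem{buechel} B.~Buechel, T.~Hellmann, and S.~Kl\"o{\ss}ner. Opinion dynamics and wisdom under conformity. \emph{Journal of Economic Dynamics and Control}, 52, 2015.
\bibitem{ckls} R.~Calcagno, Y.~Kamada, S.~Lovo, and T.~Sugaya. Asynchronicity and coordination in common and opposing interest games. \emph{Theoretical Economics}, 9(2), 2014.
\bibitem{ce} G.~Caruana and L.~Einav. Production targets. \emph{RAND Journal of Economics}, 39(4), 2008.
\bibitem{cavalagli} C.~Cavalagli, A.~Bemporad, and M.~Zanon. Characterization and computation of feedback Nash equilibria in scalar discounted $N$-player linear quadratic games. arXiv:2606.13087, 2026.
\bibitem{degroot} M.~H.~DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69(345), 1974.
\bibitem{ef} R.~Ebrahimi and M.~Franceschetti. Strategic opinion manipulation in multiplex networks. arXiv:2609.22524, 2026.
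\bibitem{fn} C.~Fershtman and S.~Nitzan. Dynamic voluntary provision of public goods. \emph{European Economic Review}, 35(5), 1991.
\bibitem{gj} B.~Golub and M.~O.~Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics}, 2(1), 2010.
\bibitem{hinnosaar} T.~Hinnosaar. Optimal sequential contests. \emph{Theoretical Economics}, 19(1), 2024.
\bibitem{hochu} Y.-C.~Ho and K.-C.~Chu. Team decision theory and information structures in optimal control problems, Part I. \emph{IEEE Transactions on Automatic Control}, 17(1), 1972.
\bibitem{interleaved} Janani S~K, K.~Gupta, U.~Topcu, and D.~Fridovich-Keil. Interleaved information structures in dynamic games: A general framework with application to the linear-quadratic case. arXiv:2603.18407, 2026.
\bibitem{kos} N.~Kartik, M.~Ottaviani, and F.~Squintani. Credulity, lies, and costly talk. \emph{Journal of Economic Theory}, 134(1), 2007.
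\bibitem{ms} R.~P.~McAfee and M.~Schwartz. Opportunism in multilateral vertical contracting: Nondiscrimination, exclusivity, and uniformity. \emph{American Economic Review}, 84(1), 1994.
\bibitem{munif} H.~Munif, A.~Couthures, V.~S.~Varma, S.~Lasaulce, and T.~Ba\c{s}ar. Network-induced strategic communication in opinion dynamics. arXiv:2607.16036, 2026.
\bibitem{niazi} M.~U.~B.~Niazi, A.~B.~\"Ozg\"uler, and A.~Y{\i}ld{\i}z. Consensus as a Nash equilibrium of a dynamic game. arXiv:1701.01223, 2017.
\bibitem{nortmann} B.~Nortmann, M.~Sassano, and T.~Mylvaganam. Feedback Nash equilibria for scalar $N$-player linear quadratic dynamic games. arXiv:2411.19377, 2024.
\bibitem{salizzoni} G.~Salizzoni, S.~Hall, and M.~Kamgarpour. Bridging finite and infinite-horizon Nash equilibria in linear quadratic games. arXiv:2508.20675, 2025.
\bibitem{shiu} R.-A.~Shiu and P.~Naghizadeh. Coordination games on multiplex networks: Consensus, convergence, and stability of opinion dynamics. arXiv:2603.07633, 2026.
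\bibitem{weeren} A.~Weeren, J.~Schumacher, and J.~Engwerda. Asymptotic analysis of linear feedback Nash equilibria in nonzero-sum linear-quadratic differential games. \emph{Journal of Optimization Theory and Applications}, 101(3), 1999.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:eq}}

For a move $v=(i,t)$, write $\omega_v,b_v,\theta_v$ for $\omega_i,b_i,\theta_i$. Fix a profile $\sigma$. Given an array of deviations $\varepsilon=(\varepsilon_v)$ with $\varepsilon_v\in\R^L$, define a play $u(\varepsilon)$, in order of time, by
\[
u_v=\sigma_v\big((u_w)_{w\prec v}\big)+\varepsilon_v .
\]
Let $Y(\varepsilon)$ be its consensus. Let $\Pi_v\varepsilon$ agree with $\varepsilon$ on $\{w:w\prec v\}$ and vanish elsewhere. By transitivity, the histories observable at $v$ correspond bijectively to the arrays $\Pi_v\varepsilon$, and the mover at $v$ anticipates the play $u(\Pi_v\varepsilon)$. For $e\in\R^L$, let $e^v$ be the array equal to $e$ at $v$ and zero elsewhere.

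\emph{Single deviations suffice.} The profile $\sigma$ is an equilibrium if and only if, for each move $v=(i,t)$,
\begin{equation}\label{eq:oneshot}
e=0\text{ minimizes }U_i\big(u(\varepsilon+e^v)\big)\text{ whenever }\varepsilon=\Pi_v\varepsilon .
\end{equation}
Necessity is clear. For sufficiency, any continuation strategy of $i$ adds to $\varepsilon$ some deviations at $i$'s own moves from $v$ on. The last of these moves observes all the other deviations, so by \eqref{eq:oneshot} its deviation can be removed without raising $U_i$. Repeating this removes them all.

We show by backward induction that \eqref{eq:oneshot} holds at all moves if and only if, at all moves,
\begin{equation}\label{eq:star}
u_v(\varepsilon)=\varepsilon_v+r_v\big(\theta_v-Y(\Pi_v\varepsilon)\big)b_v\qquad\text{for every }\varepsilon .
\end{equation}
Fix $v=(i,t)$, and assume \eqref{eq:star} at every $w\succ v$.

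\emph{The effect of a deviation.} Fix $e$ and put
\[
f(\varepsilon)=Y(\varepsilon+e^v)-Y(\varepsilon)-\frac{\omega_i\cdot e}{B_v}.
\]
Adding $e^v$ changes only $u_v$ and the lies at moves $w\succ v$, and for these $\Pi_w(\varepsilon+e^v)=\Pi_w\varepsilon+e^v$. By \eqref{eq:y}, \eqref{eq:star}, and the definition of $B_v$,
\[
f(\varepsilon)=-\sum_{w\succ v}K_wr_wf(\Pi_w\varepsilon).
\]
Each $\Pi_w\varepsilon$ either equals $\varepsilon$ or has smaller support. By induction on the size of the support, $\big(1+\sum_{w\succ v:\,\Pi_w\varepsilon=\varepsilon}K_wr_w\big)f(\varepsilon)=0$. Hence $f\equiv0$.

\emph{The best response.} Let $\varepsilon=\Pi_v\varepsilon$. Each later move $w$ of agent $i$ observes all of $\varepsilon+e^v$, so by \eqref{eq:star} it costs $\frac12K_ir_w^2(\theta_i-Y(\varepsilon+e^v))^2$. Up to a term independent of $e$, the loss in \eqref{eq:oneshot} is therefore
\[
\frac{A_v}2\Big(Y(\varepsilon)+\frac{\omega_i\cdot e}{B_v}-\theta_i\Big)^2+\sum_l\frac{c_{i,l}}2\big(u_v^{(l)}(\varepsilon)+e_l\big)^2 .
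\]
This is strictly convex in $e$. Its gradient vanishes at zero exactly when $u_v(\varepsilon)=r_v(\theta_i-Y(\varepsilon))b_i$. For general $\varepsilon$, the difference $u_v(\varepsilon)-\varepsilon_v$ depends only on $\Pi_v\varepsilon$. So \eqref{eq:oneshot} and \eqref{eq:star} are equivalent at $v$, which completes the induction.

\emph{Uniqueness.} In an equilibrium, \eqref{eq:star} at $\varepsilon=0$ gives $Y(0)=\bar\theta+\sum_vK_vr_v(\theta_v-Y(0))$, so $Y(0)=y^*$. Since $f\equiv0$ at every move,
\begin{equation}\label{eq:Yhat}
Y(\varepsilon)=y^*+\sum_v\frac{\omega_v\cdot\varepsilon_v}{B_v}.
\end{equation}
Now \eqref{eq:star} determines $u(\cdot)$, and hence $\sigma$.

\emph{Existence.} Define $Y$ by \eqref{eq:Yhat} and $u(\cdot)$ by \eqref{eq:star}. Solving in order of time, every history $(u_w)_{w\prec v}$ determines a unique $\Pi_v\varepsilon$, so $u(\cdot)$ comes from a strategy profile. By \eqref{eq:y}, the consensus of the play $u(\varepsilon)$ is
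\[
y^*+\sum_v(\omega_v\cdot\varepsilon_v)\Big(1-\frac{\sum_{w\succ v}K_wr_w}{B_v}\Big)=Y(\varepsilon).
\]
The profile thus satisfies \eqref{eq:star} with its true consensus, and is an equilibrium. \qed

\subsection{Estimates for the recursion}

From now on we count rounds backward. Let $[i,n]$ denote the move $(i,T-1-n)$, and write $r_i(n)$, $A_i(n)$, $B_i(n)$ for its values in \eqref{eq:rec}. The formula $A_i(n)=1+K_i\sum_{m<n}r_i(m)^2$ also defines $A_i(T)$. Put
\[
X_i(n)=K_i\sum_{m<n}r_i(m),\qquad Z(n)=1+\sum_iX_i(n),\qquad w_i(n)=\frac{K_ir_i(n)}{\sum_jK_jr_j(n)},
\]
with $Z(n)=1$ for $n\le0$. Then \eqref{eq:weights} is the convex combination
\begin{equation}\label{eq:mix}
\tp=\frac1{Z(T)}\Big(\pi+\sum_{n<T}\big(Z(n+1)-Z(n)\big)w(n)\Big).
\end{equation}
For monitoring with delay at most $d$, define the \emph{clock} $\tau(n)=\sum_{0\le m<n}Z(m-d+1)^{-2}$.

\begin{lemma}\label{lem:basic}
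Suppose the delay is at most $d$. The following hold for $0\le n<T$, and \eqref{eq:budget} also holds for $n=T$.
\begin{enumerate}
\item[(i)] $0<r_i(n)\le1$, $\;Z(n-d+1)\le B_i(n)\le Z(n)$, and $Z(n+1)\le Z(n-d+1)+dK$.
\item[(ii)] We have
\begin{gather}
\frac1{A_i(n)}-\frac1{A_i(n+1)}=\frac{K_i}{B_i(n)\big(B_i(n)+K_ir_i(n)\big)},\label{eq:identity}\\
1-K_i\tau(n)\ \le\ \frac1{A_i(n)}\ \le\ 1-K_i\sum_{k=1}^nZ(k)^{-2}\ \le\ 1-K_i\big(\tau(n)-d\big).\label{eq:budget}
\end{gather}
In particular, $\tau(T)<d+1/K_1$ and $Z(T)^2>K_1T$.
\item[(iii)] $Z(n)\ge e^{-dK}\prod_iA_i(n)$.
\item[(iv)] $\log\big(1/r_1(n)\big)\le\sum_{j\ge2}\sum_{m<n}K_jA_j(m)\big(\tau(m+1)-\tau(m)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $r_i(m)\le1$ for $m<n$, then $A_i(n)\le1+X_i(n)\le B_i(n)$, so $r_i(n)\le1$. Thus $Z$ increases by at most $K$ per step. The move $[i,n]$ is observed by every $[j,m]$ with $m\le n-d$, and by none with $m\ge n$. This gives the bounds on $B_i(n)$.

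(ii) Since $r_i=A_i/B_i$,
\begin{equation}\label{eq:Astep}
A_i(n+1)=A_i(n)\Big(1+\frac{K_ir_i(n)}{B_i(n)}\Big)=r_i(n)\big(B_i(n)+K_ir_i(n)\big),
\end{equation}
which gives \eqref{eq:identity}. Both factors in its denominator lie between $Z(n-d+1)$ and $Z(n+1)$. Summing from $A_i(0)=1$ gives the first two inequalities of \eqref{eq:budget}. The third holds because $\tau(n)\le d+\sum_{k=1}^nZ(k)^{-2}$. The final claims follow from $1/A_1(T)>0$.

(iii) By \eqref{eq:Astep} and (i),
\[
\sum_i\log A_i(n)\le\sum_{m<n}\frac{Z(m+1)-Z(m)}{Z(m-d+1)}\le\int_1^{Z(n)}\frac{\mathrm dz}{\max\{1,z-dK\}}\le dK+\log Z(n).
\]

(iv) By transitivity, a move that observes $[1,k]$ also observes $[1,k+1]$. Hence $B_1(k+1)=B_1(k)+K_1r_1(k)+E_k$, where $E_k$ is the sum of $K_jr_j(m)$ over the moves $[j,m]$, $j\ge2$, that observe $[1,k+1]$ but not $[1,k]$. By \eqref{eq:Astep},
\[
\frac{r_1(k)}{r_1(k+1)}=\frac{B_1(k+1)}{B_1(k)+K_1r_1(k)}\le1+\frac{E_k}{B_1(k)} .
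\]
Each $[j,m]$ contributes to at most one $E_k$, and then $m\le k$. By (i), its contribution to $E_k/B_1(k)$ is at most $K_jA_j(m)/Z(m-d+1)^2$. Take logarithms, sum over $k<n$, and use $r_1(0)=1$.
\end{proof}

\begin{lemma}\label{lem:leader}
Suppose the delay is at most $d$, and let $R(n)=\sum_{j\ge2}X_j(n)$.
\begin{enumerate}
\item[(i)] Suppose $A_j(n)\le a_j$ for $j\ge2$ and $r_1(n)\ge1/p$, for all $n<T$. Put $H=\sum_{j\ge2}K_ja_j$. Then
\[
X_1(T)\ge\frac{K_1T}p,\qquad R(T)\le H\Big(d+\frac p{K_1}\log\Big(1+\frac{K_1T}p\Big)\Big),\qquad R(T)^2\le2H(1+dK)T .
\]
\item[(ii)] If $d<1/K_2-1/K_1$, the hypotheses of (i) hold with $a_j=\big(1-K_j(d+1/K_1)\big)^{-1}$ and $p=\prod_{j\ge2}a_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $X_1(n)\ge K_1n/p$, so $Z(n)\ge1+K_1n/p$ for $0\le n\le T$. Also, $R(n+1)-R(n)\le H/Z(n-d+1)$. Summing gives the second bound. For the third, Lemma~\ref{lem:basic}(i) and $Z\ge1$ give
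\[
R(n+1)^2-R(n)^2\le\frac{2HZ(n+1)}{Z(n-d+1)}\le2H(1+dK).
\]

(ii) By Lemma~\ref{lem:basic}(ii), $A_j(m)\le(1-K_j\tau(m))^{-1}\le a_j$. The $j$th sum in Lemma~\ref{lem:basic}(iv) is then bounded by a left Riemann sum of an increasing function. It is therefore at most $\int_0^{d+1/K_1}K_j(1-K_j\tau)^{-1}\,\mathrm d\tau=\log a_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dict}}

We begin with (b). For these two structures the backward recursion does not depend on $T$, so it defines infinite sequences. By Lemma~\ref{lem:basic}, $\sum_nZ(n)^{-2}<\infty$, $Z(n)\to\infty$, and $B_i(n)\sim Z(n)$ for all $i$.

Let $I=\{i:A_i(n)\to\infty\}$. The other $A_i$ are bounded, because they are increasing. If $I$ were empty, then $Z(n+1)-Z(n)=O(1/Z(n))$, so $Z(n)^2=O(n)$, contradicting summability. For $i\in I$, summing \eqref{eq:identity} from $n$ to infinity gives
\[
\frac1{K_iA_i(n)}\sim\sum_{m\ge n}Z(m)^{-2}.
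\]
The right side does not depend on $i$. Hence $w(n)$ converges to the uniform distribution on $I$, and by \eqref{eq:mix} so does $\tp$. For $i\in I$, \eqref{eq:budget} gives $1/K_i\le\lim_n\tau(n)\le d+1/K_1$.

Under public monitoring $B_i(n)=Z(n)$, so
\[
K_iA_i(n+1)=K_iA_i(n)\Big(1+\frac{K_iA_i(n)}{Z(n)^2}\Big).
\]
The ratio $K_1A_1(n)/(K_jA_j(n))$ is thus identically one if $K_j=K_1$, and is always at least $K_1/K_j>1$ otherwise. Since $I$ is nonempty, $1\in I$. Since the ratio tends to one for $j\in I$, we get $I=\{j:K_j=K_1\}$.

For (a), we first check the hypotheses of Lemma~\ref{lem:leader}(i), with constants independent of $T$. Under the delay condition, this is Lemma~\ref{lem:leader}(ii). Under public monitoring, $I=\{1\}$, so the $A_j$ with $j\ge2$ are bounded. Lemma~\ref{lem:basic}(iv) and the bound on $\tau$ then bound $r_1$ away from zero. In both cases,
\[
1-\tp_1\le\frac{1+R(T)}{X_1(T)}=O\Big(\frac{\log T}T\Big).
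\]
Conversely, $Z(n)\le1+Kn$ and $r_2(n)\ge1/Z(n)$, so
\[
1-\tp_1\ge\frac{X_2(T)}{Z(T)}\ge\frac{K_2\log(1+KT)}{K(1+KT)} .
\]
Finally, by Theorem~\ref{thm:eq} the loss of agent $1$ is $\frac12A_1(T)(y^*-\theta_1)^2$, and $A_1(T)\le1+K_1T$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Put $\lambda=T/T^*$, $\eta=dK_1\Gamma$, and $G=\Gamma-1$. We may assume $\eta\le1/3$. Since $K_j\le K_1\gamma_j$, we have $dK\le\eta$.

\emph{A lower bound on the leader's influence.} For $j\ge2$,
\[
1-K_j\Big(d+\frac1{K_1}\Big)=\frac{1-dK_1\gamma_j}{1+\gamma_j}>0,\qquad K_j(1+\gamma_j)=K_1\gamma_j .
\]
So Lemma~\ref{lem:leader} applies, with $p\le P/(1-\eta)$ and $H\le K_1\Gamma/(1-\eta)$. It gives $X_1(T)\ge\frac23\lambda\Gamma P$ and $R(T)\le2\sqrt\lambda\,\Gamma P$. As $\Gamma P\ge1$,
\begin{equation}\label{eq:lower}
\tp_1\ge\frac{X_1(T)}{X_1(T)+R(T)+1}\ge\frac{\lambda}{\lambda+3\sqrt\lambda+2}.
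\end{equation}
Thus $\lambda\to\infty$ implies $\tp_1\to1$, and wisdom implies $\lambda\to0$.

\emph{An alternative.} We claim that, for any $\xi$ with $4\eta\le\xi\le\Gamma/2$, at least one of the following holds:
\begin{align}
\lambda&\ge\frac{e^{-7\xi}}{12\xi},\label{eq:alt1}\\
\max_i\tp_i&\le\max\Big\{\max_i\pi_i,\ \frac{(1+\eta)(1+\eta/\xi)}{1+\xi G/(\Gamma+\xi\gamma_2)}\Big\}.\label{eq:alt2}
\end{align}
Let $x(n)=1-K_1\tau(n)$, $\delta_1=0$, and $\delta_j=1/\gamma_j$ for $j\ge2$. Then $K_1/K_i=1+\delta_i$, and \eqref{eq:budget} gives
\begin{equation}\label{eq:x}
\delta_i+x(n)\le\frac{K_1}{K_iA_i(n)}\le\delta_i+x(n)+\frac\eta\Gamma .
\end{equation}
The sequence $x(n)$ starts at one and decreases in steps $K_1/Z(n-d+1)^2\le\eta/\Gamma$.

Suppose first that $x(T)\le\xi/\Gamma$. Let $n_0$ be the first index with $x(n_0)\le2\xi/\Gamma$. Then $x(n_0)\ge(2\xi-\eta)/\Gamma$, so $x$ falls by at least $3\xi/(4\Gamma)$ between $n_0$ and $T$. For $n_0\le n<T$, the right side of \eqref{eq:x} is at most $\delta_i+3\xi/\Gamma$, and hence
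\[
\prod_iA_i(n)\ge\frac\Gamma{3\xi}\prod_{j\ge2}\frac{1+\gamma_j}{1+3\xi\gamma_j/\Gamma}\ge\frac{\Gamma Pe^{-3\xi}}{3\xi}.
\]
By Lemma~\ref{lem:basic}(i) and (iii), $Z(n-d+1)\ge e^{-2\eta}\prod_iA_i(n)$. Each of these steps of $x$ is therefore at most $9\xi^2e^{7\xi}/(\Gamma T^*)$. There are at most $T$ of them, which gives \eqref{eq:alt1}.

Suppose instead that $x(T)>\xi/\Gamma$. Fix $n<T$ and write $x=x(n)>\xi/\Gamma$. By \eqref{eq:x}, for all $i$,
\[
\frac1{(1+\eta/\xi)(\delta_i+x)}\le\frac{K_iA_i(n)}{K_1}\le\frac1x .
\]
The numbers $B_i(n)$ are within a factor $1+\eta$ of one another. Thus
\[
w_i(n)\le\frac{(1+\eta)(1+\eta/\xi)}{\sum_jx/(\delta_j+x)},\qquad\text{where}\quad
\sum_j\frac x{\delta_j+x}\ge1+\frac{xG}{1+x\gamma_2}\ge1+\frac{\xi G}{\Gamma+\xi\gamma_2}.
\]
Now \eqref{eq:mix} gives \eqref{eq:alt2}, proving the claim.

\emph{Completion of (a).} Suppose $\lambda\le\Lambda<\infty$ along a subsequence. We show that $\limsup\max_i\tp_i<1$ along it, treating the terms with $G\le1$ and with $G>1$ separately.

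If $G\le1$, then $P\le e$ and $X_i(T)\le K_1T\le2e^2\Lambda$. So $\tp_i\le(\pi_i+X_i(T))/(1+X_i(T))$ stays away from one, uniformly in $i$.

If $G>1$, fix $\xi\le1/2$ with $e^{-7\xi}/(12\xi)>\Lambda$. Then \eqref{eq:alt2} eventually holds. Since $\Gamma\le2G$ and $\gamma_2\le G$, its denominator is at least $1+\xi/(2+\xi)$, while its numerator tends to one.

\emph{Completion of (b).} Let $\lambda\to0$. By passing to subsequences, we may assume that $\Gamma$ is bounded or that $\Gamma\to\infty$.

If $\Gamma$ is bounded, so is $P\le e^G$. Then $K_1T=\lambda\Gamma P^2\to0$, and $\max_i\tp_i\le\max_i\pi_i+K_1T\to0$.

If $\Gamma\to\infty$, then $\gamma_2/\Gamma\to0$ under either hypothesis. For each fixed $\xi>0$, \eqref{eq:alt1} eventually fails, and \eqref{eq:alt2} gives $\limsup\max_i\tp_i\le1/(1+\xi)$. Let $\xi\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:zipf}}

Here $\gamma_j=1/(j^{2s}-1)$, so $\gamma_2$ is constant. Also $K_1=\Theta(N^{2s-2})$ and $P=\prod_{j=2}^N(1-j^{-2s})^{-1}$. If $s>1/2$, both $\Gamma$ and $P$ are bounded. If $s=1/2$, then $\Gamma=\Theta(\log N)$ and $P=N$. If $s<1/2$, both $\Gamma$ and $\log P$ are asymptotic to $N^{1-2s}/(1-2s)$. In each case $\pi_1$ and $K_1\Gamma$ decay at least as fast as a negative power of $N$. So Theorem~\ref{thm:threshold} applies, and \eqref{eq:Tstar} gives the stated orders. \qed

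\subsection{Proof of Theorem~\ref{thm:square}}

A schedule of $M$ polls divides the rounds into blocks of lengths $h_0,\dots,h_M\ge1$, counted back from the deadline. Let $S_k=h_0+\dots+h_{k-1}$ and $Z_k=Z(S_k)$.

Throughout block $k$, the value of $r_i$ is $r=A_i(S_k)/Z_k$. Indeed, if this holds for the first $j$ indices of the block, the next value is $(A_i(S_k)+jK_ir^2)/(Z_k+jK_ir)=r$. Define
\[
q_i(k)=\frac{h_kK_iA_i(S_k)}{Z_k^2},\qquad Q_k=\sum_iq_i(k),\qquad \bar w(k)=\frac{q(k)}{Q_k}.
\]
Then $w(n)=\bar w(k)$ on block $k$, and
\begin{equation}\label{eq:block}
A_i(S_{k+1})=A_i(S_k)\big(1+q_i(k)\big),\qquad Z_{k+1}=Z_k(1+Q_k).
\end{equation}
For $i<j$, the ratio $\rho_k=q_i(k)/q_j(k)$ therefore satisfies
\begin{equation}\label{eq:rho}
\rho_0=\frac{K_i}{K_j}\ge1,\qquad \rho_{k+1}=\rho_k\,\frac{1+\rho_kq_j(k)}{1+q_j(k)}\in[\rho_k,\rho_k^2].
\end{equation}
So the coordinates of $\bar w(k)$ are ordered like the $K_i$, and $\bar w_1(k)\le m_k\le m_M$. With \eqref{eq:mix}, this proves the upper bound. The bound also covers fewer polls, because $m_k$ is nondecreasing in $k$.

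The quantities $A_i(S_k)$ and $Z_k$ depend only on $h_0,\dots,h_{k-1}$. We can thus choose the lengths successively so that every $q_i(k)$ exceeds any given number. As that number tends to infinity, \eqref{eq:rho} gives $\rho_M\to\rho_0^{2^M}$, and \eqref{eq:block} gives $Z_M/Z_{M+1}\to0$. By \eqref{eq:mix}, $\tp$ has the stated limit.

For the last claim, the upper bound gives sufficiency. For necessity, choose in each society a schedule with $\tp_1\ge m_M/2$. \qed

\subsection{Proof of Theorem~\ref{thm:scales}}

We keep the block notation and put $D=\sum_{k=0}^M\min\{1,Q_k\}$.

\emph{Dictatorship is equivalent to $D\to\infty$.} Let $\rho_k=q_1(k)/q_2(k)$, so that $\rho_0>1$ and
\[
\frac1{1+\rho_k}\le1-\bar w_1(k)\le\frac N{\rho_k}.
\]
By \eqref{eq:rho},
\[
\log\rho_{k+1}-\log\rho_k=\int_0^{\log\rho_k}\frac{q_1(k)e^{-t}}{1+q_1(k)e^{-t}}\,\mathrm dt .
\]
Since $Q_k/N\le q_1(k)\le Q_k$, this increment lies between $\frac{\log\rho_0}{2N\rho_0}\min\{1,Q_k\}$ and $\min\{1,Q_k\}\log\rho_k$.

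The upper bound gives $\log\rho_k\le e^D\log\rho_0$. So along any subsequence on which $D$ is bounded, all $\bar w_1(k)$ stay away from one. As $\pi_1<1$, so does $\tp_1$.

If $D\to\infty$, split its sum at an index $k_0$ such that both parts diverge. This is possible because the terms are at most one. The lower bound gives $\bar w_1(k)\to1$ uniformly for $k\ge k_0$, and \eqref{eq:block} gives $Z_{k_0}/Z_{M+1}\to0$. Hence $\tp_1\to1$ by \eqref{eq:mix}.

\emph{$D\to\infty$ is equivalent to $J\to\infty$.} Let $F_k=h_k/Q_k=Z_k^2/\sum_iK_iA_i(S_k)$. Then $F_0=1/K$. By \eqref{eq:block} and $1/N\le\|\bar w(k)\|_2^2\le1$,
\[
\frac{F_{k+1}}{F_k}=\frac{(1+Q_k)^2}{1+Q_k\|\bar w(k)\|_2^2}\in\big[1+Q_k,\ 1+(N+1)Q_k\big].
\]
Hence $1/K+S_k\le F_k\le1/K+(N+1)S_k$. With $s_k=1+S_k$, it follows that $D$ is within constant factors, depending only on the society, of
\[
D'=\sum_{k=0}^M\min\Big\{1,\frac{s_{k+1}-s_k}{s_k}\Big\}.
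\]
Among the terms with $s_k$ in one interval $[2^a,2^{a+1})$, all but the last sum to at most one. So $D'\le2(J+1)$. If $s_{k'}\ge2s_k$, the terms from $k$ to $k'-1$ sum to at least $\log2$. Selecting a poll from every second occupied scale gives $D'\ge(J/2-1)\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:layers}}

In this proof agents keep fixed labels, since their order depends on $\alpha$.

(a) The matrix $C(\alpha)$ is primitive on all of $\Delta$. So $\pi(\alpha)^\top=\mathbf 1^\top(\mathrm{Id}-C(\alpha)+\mathbf 1\mathbf 1^\top)^{-1}$ is a rational function without poles on $\Delta$, and each $K_i(\alpha)$ is positive and Lipschitz there.

Fix $L+1$ agents $i_0,\dots,i_L$. The set of costs for which their indices coincide at some $\alpha$ is closed, by compactness of $\Delta$. We show that it is null. Write $c_{i,l}=t_i\bar c_{i,l}$ with $\bar c_{i,1}=1$, and fix $\bar c$ and $t_{i_0}$. Then $K_i=k_i(\alpha)/t_i$, where $k_i$ is the index at costs $\bar c$. A tie forces $(t_{i_1},\dots,t_{i_L})$ into the image of the Lipschitz map
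\[
\alpha\longmapsto t_{i_0}\Big(\frac{k_{i_1}(\alpha)}{k_{i_0}(\alpha)},\dots,\frac{k_{i_L}(\alpha)}{k_{i_0}(\alpha)}\Big).
\]
As $\Delta$ has dimension $L-1$, this image is null in $\R^L$, and Fubini's theorem applies. There are finitely many choices of agents. So, for almost all costs, at most $L$ agents have the largest index at any $\alpha$. Fix such costs.

Let $\phi_n(\alpha)$ be the sum of the $N-L$ smallest coordinates of $w(n)$. It is continuous in $\alpha$, and it tends to zero for each $\alpha$ by the proof of Theorem~\ref{thm:dict}(b). Public monitoring is the poll schedule with all $h_k=1$. By \eqref{eq:rho}, the coordinates of $w(n)$ keep their order, and ratios of larger to smaller coordinates do not decrease. Hence $\phi_n$ is nonincreasing in $n$, and Dini's theorem gives $\max_\alpha\phi_n\to0$.

By \eqref{eq:mix} and Lemma~\ref{lem:basic}, for $n<T$ the $N-L$ agents with the smallest indices have total influence at most
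\[
\frac{Z(n)}{Z(T)}+\phi_n(\alpha)\le\frac{1+nK(\alpha)}{\sqrt{T\max_iK_i(\alpha)}}+\phi_n(\alpha).
\]
The indices are bounded above and away from zero on $\Delta$. Letting $T\to\infty$ and then $n\to\infty$ proves uniform convergence. The bound on $\sum_i\tp_i^2$ follows from the Cauchy--Schwarz inequality.

(b) With a common stationary distribution, $K_i=\sum_l\kappa_{i,l}\alpha_l^2$, where $\kappa_{i,l}=\pi_i^2/c_{i,l}$. Consider positive matrices $\kappa$ whose first $L$ rows are sufficiently close to the identity matrix, and whose other rows are sufficiently close to zero. They correspond to a nonempty open set of costs. For each of them, the system $\sum_l\kappa_{i,l}\beta_l=1$, $i\le L$, has a positive solution near $\mathbf 1$, and $\sum_l\kappa_{i,l}\beta_l<1$ for $i>L$. With $\alpha_l\propto\sqrt{\beta_l}$, exactly the first $L$ agents have the largest index. Theorem~\ref{thm:dict}(b) completes the proof. \qed

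\end{document}
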